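# The limits of a priori coarse spaces in two-level DDM preconditioners for positive Maxwell equations

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Domain decomposition and preliminaries
2. A lower bound for the additive Schwarz method
3. Matching upper bounds

**Abstract.** Robust Schwarz preconditioners for positive Maxwell equations have been built from a large space fixed in advance, the split near-kernel, together with adaptive GenEO vectors. We determine what any such combination can achieve for lowest-order edge elements on cubic meshes in the curl-dominated regime. Let the a priori space be an arbitrary subspace whose dimension is at most a fixed fraction, less than one, of the number of unknowns. Allow $m$ adaptive vectors per subdomain, with $1\le m\le c(H/h)^2$ and sufficiently many subdomains of bounded overlap multiplicity. Then some two-valued coefficient of contrast $\eta$ forces the additive Schwarz condition number to be at least $c\eta/m$, where $c$ is independent of the mesh size and of $\eta$. On Cartesian decompositions the order $1+\eta/m$ is attained. When their overlap is a small fixed fraction of $H$, the split near-kernel has nearly the least dimension of any a priori space that is robust in the permittivity.

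## 1 Domain decomposition and preliminaries

### 1.1 Domain decomposition

We work in the framework of Bootland, Dolean, Nataf and Tournier [4] and measure lengths in mesh widths. The domain $\Omega=(0,L)^3$ is divided into unit cubes, called cells. Let $V$ be the lowest-order edge element space with zero tangential trace, identified with $\mathbb R^n$ through edge circulations, and let $G\subset V$ be the space of gradients. Thus $n=3L(L-1)^2$ and $\dim G=(L-1)^3$. The matrix $A$ represents

$$a(u,v)=\int_\Omega \alpha\operatorname{curl}u\cdot\operatorname{curl}v+\beta\,u\cdot v .$$

The inverse permeability $\alpha$ and the scaled permittivity $\beta$ are constant on each cell. The local spaces $V_i=\operatorname{Im}R_i^T$, $1\le i\le N$, span $V$, and $\Omega_i$ is a union of cells containing the supports of the functions in $V_i$.

**Assumption 1.1.** Each $\Omega_i$ lies in an axis-parallel cube of side $\ell$, and each cell lies in at most $k$ of the $\Omega_i$. Numbers $\eta\ge1$ and $\omega>0$ are given with $\omega\eta\ell^2\le1$. The admissible coefficients are those with $1\le\alpha\le\eta$ and $\omega\le\beta\le\omega\eta$.

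The condition on $\omega$ says that the curl term dominates on the scale of a subdomain, so that $G$ is a near-kernel.

For a coarse space $V_0$ with basis matrix $Z$ and $a$-orthogonal projection $P_0$, let $\kappa(V_0)$ be the condition number of $M^{-1}A$, where

$$M^{-1}=Z(Z^TAZ)^{-1}Z^T+(I-P_0)\sum_{i=1}^NR_i^T(R_iAR_i^T)^{-1}R_i\,(I-P_0^T).$$

In [4], $V_0$ is the sum of the split near-kernel $V_G=\sum_iR_i^TD_iR_iG$, where the $D_i$ form a partition of unity, and a GenEO space in the sense of [15]. The large first summand is intended to keep the second one small [5].

We replace $V_G$ by an arbitrary *a priori space* $Y$. It may depend on the mesh, the decomposition, $\omega$ and $\eta$, but not on $\alpha$ or $\beta$. We replace the GenEO space by an arbitrary space $W$ chosen with full knowledge of the coefficients. For Cartesian decompositions and each fixed $\theta\in(0,1)$, we shall prove

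$$\inf_{\dim Y\le(1-\theta)n}\ \sup_{\alpha,\beta}\ \inf_{\dim W\le mN}\kappa(Y+W)\ \asymp\ 1+\frac{\eta}{m}\tag{1}$$

whenever $N\ge C$ and $1\le m\le c\ell^2$. All constants depend only on $\theta$. In particular, an a priori space with 99% of the unknowns has the same optimal worst-case order as one with 1%.

Long channels are a known obstruction to Schwarz methods, and counting them underlies the reduced-dimension spectral coarse spaces for diffusion [8, 9]. Such a count gives no information here, because $Y$ can have more dimensions than there are channels. Ye [17] proves an approximation lower bound at bounded contrast for locally constructed spaces with boundedly many functions per coarse element. Our $Y$ and $W$ need have no local structure, and the bound has the exact order in $\eta$ and $m$, even when $\eta$ stays fixed under mesh refinement. Fully adaptive Maxwell coarse spaces without a near-kernel part, as in [11], are included by taking $Y=\{0\}$.

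### 1.2 Preliminaries

We write $\|\cdot\|_U$ and $\|\cdot\|_{a,U}$ for the $L^2$ and energy norms on $U$, and $|\cdot|$ for Euclidean norms. On one cell, $\|v\|$ and $\|\operatorname{curl}v\|$ are equivalent to the Euclidean norms of the edge circulations and of the face fluxes, respectively.

Let $\sigma(V_0)$ be the least $\sigma\ge1$ such that each $u\in V$ has a decomposition

$$u=u_0+\sum_{i=1}^Nu_i,\qquad u_i\in V_i\ \ (0\le i\le N),\qquad \sum_{i=1}^N\|u_i\|_a^2\le\sigma\|u\|_a^2 .$$

The operator $M^{-1}A$ is the identity on $V_0$. On $V_0^{\perp_a}$ it is the compression of the sum of the $a$-orthogonal projections onto the $V_i$. This compression has norm at most $k$, and the quadratic form of its inverse at $u$ is the minimum of $\sum_{i\ge1}\|u_i\|_a^2$ over all decompositions. Hence

$$\sigma(V_0)\le\kappa(V_0)\le k\,\sigma(V_0).\tag{2}$$

Call a functional $f$ *locally $\rho$-bounded* if there are weights $\rho_K\ge0$ on the cells with $\sum_K\rho_K^2\le\rho^2$ and

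$$|f(v)|\le\sum_K\rho_K\|v\|_{a,K}\qquad\text{for all }v\in V_1\cup\dots\cup V_N .$$

If $f$ also vanishes on $V_0$, two applications of the Cauchy–Schwarz inequality to $\sum_if(u_i)$ give

$$|f(u)|\le\rho\sqrt{k\,\sigma(V_0)}\,\|u\|_a\qquad(u\in V).\tag{3}$$

We need three standard tools.

• **Poincaré inequality.** Let $P$ be a box of cells. Let the edge function $v$ have zero tangential trace on a chosen, possibly empty, set of faces of $P$, not consisting of exactly two opposite faces. Then some nodal function $q$ vanishing on these faces satisfies

$$\|v-\nabla q\|_P\le C\operatorname{diam}(P)\,\|\operatorname{curl}v\|_P .\tag{4}$$

Indeed, for Euclidean inner products the discrete Hodge Laplacian is a Kronecker sum of one-dimensional Laplacians. Their nonzero eigenvalues are at least $c/\operatorname{diam}(P)^2$, and a kernel in degree one occurs only in the excluded case. Likewise, a divergence-free face field $B$ with zero normal trace on $\partial P$ equals $\operatorname{curl}u$, where $u$ has zero tangential trace and $\|u\|_P\le C\operatorname{diam}(P)\|B\|_P$.

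• **Restricted invertibility** ([6], in the form of [14, Theorem 2]). A nonzero matrix $X$ with $n'$ columns has a set of $\lfloor\|X\|_F^2/(4\|X\|_2^2)\rfloor$ columns whose Gram matrix is bounded below by $\|X\|_F^2/(4n')$ times the identity.

• **Lipschitz truncation** (cf. [1]). Let $D$ be a rectangle in $\mathbb Z^2$. A *seam* is a map $D\to\{1,\dots,T\}$ whose values at neighbours $b\sim b'$ differ by at most one. Every $z:D\to\{1,\dots,T\}$ agrees with a seam outside a set of at most

$$C_1\sum_{b\sim b'}|z(b)-z(b')|\tag{5}$$

points, where $C_1\ge1$ is absolute.

To see this, let $z^*$ be the maximal function of $b\mapsto\sum_{b'\sim b}|z(b)-z(b')|$ over centred squares intersected with $D$. These sets are rectangles and have a uniform doubling property. The $L^1$ Poincaré inequality, summed over dyadic sizes, gives

$$|z(b)-z(b')|\le C|b-b'|_1\,\big(z^*(b)+z^*(b')\big).$$

So $z$ is 1-Lipschitz on $D'=\{z^*\le1/(2C)\}$, and the weak $(1,1)$ inequality bounds $\#(D\setminus D')$ by (5). The required seam is $\min\{T,\min_{b'\in D'}(z(b')+|b-b'|_1)\}$.

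## 2 A lower bound for the additive Schwarz method

By (3), we need a functional that vanishes on $Y+W$, is small on each local space, and is large on some global field. We shall show that functionals vanishing on $Y$ can be prescribed stably in a positive fraction of small blocks. We have no control over where these blocks lie. The first task is therefore to connect an arbitrary dense set of sites into an efficient electrical circuit.

### 2.1 The underlying circuit

Edges of $\mathbb Z^3$ are oriented along the coordinate vectors $\mathbf e_i$, and $x^\uparrow$ denotes the edge from $x$ to $x+\mathbf e_3$. For integers $p\ge s\ge1$ put

$$D=\{0,\dots,p-1\}\times\{0,\dots,s-1\},\qquad \mathcal S=\{(2b,2i-1):b\in D,\ 1\le i\le s\}.$$

**Lemma 2.1.** *Let $S\subset\mathcal S$ have at least $\vartheta ps^2$ points, where $\vartheta>0$. There are a function $\phi$ and a divergence-free flow $j$ on $\mathbb Z^3$, both vanishing outside $[-p,7p]\times[-5s,5s]^2$, such that, with absolute constants:*

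1. *$|\nabla_e\phi|\le C$ and $|j_e|\le Cp/s$ on every edge $e$;*
2. *if $j_e\nabla_e\phi\ne0$, then $e=x^\uparrow$ for some $x\in S$, or $e\subset\{x_1\ge4p\}$;*
3. *$\sum_{x\in S}j_{x^\uparrow}\nabla_{x^\uparrow}\phi\ge c\vartheta^2ps^2$.*

The proof removes Lipschitz graphs one at a time. This operation is the seam carving of [3], and its use here is in the spirit of the coverings by Lipschitz graphs in [2].

**Proof.**

• *Removing seams.* We maintain a map $\psi:D\times\{0,\dots,s\}\to\{0,\dots,T\}$. In each column it rises from $0$ to $T$ with increments $0$ or $1$, and

$$|\psi(b,i)-\psi(b',i)|\le1\qquad(b\sim b').\tag{6}$$

Initially $\psi(b,i)=i$ and $T=s$. The step $(b,t)$, $1\le t\le T$, is *marked* if the first $i$ with $\psi(b,i)=t$ satisfies $(2b,2i-1)\in S$.

Suppose that a seam $z$ has fewer than $\vartheta\,\#D/2$ marked steps $(b,z(b))$. Subtract one from $\psi(b,i)$ wherever $\psi(b,i)\ge z(b)$, and decrease $T$ by one. This deletes exactly the steps of the seam. It preserves (6), since a difference $\psi(b,i)-\psi(b',i)=1$ could increase only if

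$$z(b')\le\psi(b',i)<\psi(b,i)<z(b),$$

which is impossible for a seam.

Repeat while possible. There are at most $s$ removals, so at least $\vartheta s\,\#D/2$ marked steps survive. At the end $T\ge\vartheta s/2$, and every seam has at least $\vartheta\,\#D/2$ marked steps.

• *Finding disjoint paths.* Consider the graph on $D\times\{0,\dots,T\}$ that has all horizontal edges, and the vertical edge from $(b,t-1)$ to $(b,t)$ whenever $(b,t)$ is marked. Let $U$ contain level $0$ and avoid level $T$. Write $U_b$ for its column over $b$. The number of horizontal edges leaving $U$ is $q=\sum_{b\sim b'}\#(U_b\triangle U_{b'})$.

For $E\subset\{0,\dots,T-1\}$ and irrational $\xi\in(0,1)$, let $z_\xi(E)$ be the unique maximiser of

$$\#(E\cap[0,z))-\xi z,\qquad z\in\{0,\dots,T\}.$$

Enlarging $E$ adds a nondecreasing function of $z$, so $z_\xi$ is monotone in $E$. The maximum has derivative $-z_\xi(E)$ in $\xi$, and it equals $\#E$ at $\xi=0$ and $0$ at $\xi=1$. Hence $\int_0^1z_\xi(E)\,d\xi=\#E$. Comparing with the union and the intersection, as in [7], we get

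$$\int_0^1|z_\xi(E)-z_\xi(E')|\,d\xi\le\#(E\triangle E').$$

For some $\xi$, therefore, $z(b)=z_\xi(U_b)$ satisfies $\sum_{b\sim b'}|z(b)-z(b')|\le q$. Maximality gives $z(b)\ge1$, $z(b)-1\in U_b$ and $z(b)\notin U_b$. By (5), at least $\vartheta\,\#D/2-C_1q$ of the steps $(b,z(b))$ are marked, and each of these is an edge leaving $U$. Every cut thus has size at least

$$q+(\vartheta\,\#D/2-C_1q)_+\ge\vartheta ps/(2C_1).$$

Menger's theorem supplies at least this many edge-disjoint paths from level $0$ to level $T$. We take them simple and meeting these levels only at their ends. Their initial points are then distinct, and so are their final points.

• *Lifting the paths.* On the box $\mathcal B=[0,2p-2]\times[0,2s-2]\times[0,2s+1]$ define

$$\phi(y,2i)=\min_b\psi(b,i),\qquad\phi(y,2i+1)=\max_b\psi(b,i),$$

where $b\in D$ ranges over $|y-2b|_\infty\le1$. Then $|\nabla_e\phi|\le3$, with $\phi=0$ on the bottom and $\phi=T$ on the top. A vertex $(b,t)$ of the graph corresponds to the segment $\{\phi=t\}$ of the column over $2b$. A marked step corresponds to an edge $x^\uparrow$ with $x\in S$.

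For $b\sim b'$, the segments of $(b,t)$ and $(b',t)$ are joined by a path of at most three edges on which $\phi=t$. If $\psi(b,i)=\psi(b',i)=t$ for some $i$, go straight across at height $2i$. Otherwise, after exchanging $b$ and $b'$ if necessary, the last $i$ with $\psi(b,i)=t$ has $\psi(b',i)<t$. Then $i<s$ and $\psi(b,i+1)=t+1$, so (6) gives $\psi(b',i+1)=t$. Cross through the column over $b+b'$, rising there from height $2i+1$ to $2i+2$.

Each path now lifts to a walk from the bottom of $\mathcal B$ to its top, along which $\phi$ changes only on edges $x^\uparrow$ with $x\in S$. The original paths are edge-disjoint in a graph of degree at most six. Hence each lattice edge is used a bounded number of times.

• *Closing the circuit.* Reflect each walk in the plane $x_1=3p$ and reverse its direction. Join the upper end of the original walk, in the column over $2b$, to its mirror image: rise by $1+(b_1\bmod s)$, run parallel to $\mathbf e_1$, and descend. Join the lower ends in the same way below $\mathcal B$. Each horizontal line carries at most $\lceil p/s\rceil$ of these connections.

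Let $j$ be the sum of the unit flows along the resulting closed walks. It is supported in $\mathcal B'=[0,6p]\times[0,2s]\times[-s,3s+1]$. With $\pi$ the nearest-point projection onto $\mathcal B$, extend $\phi$ by

$$\big(\phi\circ\pi-\operatorname{dist}_\infty(\cdot,\mathcal B')\big)_+ .$$

This function is constant on each connection, and $T\le s$ gives the asserted support. Properties 1 and 2 follow. Each walk contributes exactly $T$ to the sum in property 3, which proves that property. ∎

### 2.2 Realising circuits with two materials

Fix an integer $r\ge10$. In this subsection constants may depend on $r$ and $\vartheta$. For $x\in\mathbb Z^3$ define the *block* $Q_x=rx+[0,r]^3$ and its *core* $C_x=rx+[5,r-4]^3$. Let $Q_x^+$ be the part of $\overline\Omega$ covered by $Q_x$ and its 26 neighbours.

Let $\mathcal F_x$ be the space of linear combinations of the edge circulations in $C_x$, with the Euclidean norm of the coefficients. Split it orthogonally as $\mathcal F_x^\alpha\oplus\mathcal F_x^\beta$, where $\mathcal F^\alpha_x$ consists of the functionals that vanish on gradients. By exactness on the core,

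$$f_x^\alpha(v)=\langle J,\operatorname{curl}v\rangle,\tag{7}$$

with $J$ a vector on the mesh faces in $C_x$, depending linearly on $f^\alpha_x$.

There are two constructions, named after the coefficient that varies. In *case $\alpha$* the *principal part* of $f_x$ is $f_x'=f_x^\alpha$, and in *case $\beta$* it is $f'_x=f_x^\beta$. Each case has a finite family of *probes* $\Pi$, parametrised by $y\in\{4,\dots,r-3\}^3$. Each probe has a linear *reading* $w_\Pi(f_x)$ that depends only on $f_x'$. We use coordinates relative to $rx$.

• *Case $\beta$.* A probe is the set of nodes

$$\Pi=\{2,\dots,y_1\}\times\{2,\dots,y_2\}\times\{y_3,\dots,r-1\},$$

and $w_\Pi(f_x)=f_x(\nabla1_\Pi)$. Mixed third differences of $1_\Pi$ in $y$ give the indicator of each node of the core. If all readings vanish, then $f_x$ vanishes on gradients, so $f_x^\beta=0$.

• *Case $\alpha$.* Label cells by their lowest corners. A probe is the path of cells with straight pieces

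$$(0,0,0)\to(0,0,2)\to(y_1,0,2)\to(y_1,y_2,2)\to(y_1,y_2,y_3)\to(y_1,0,y_3)\to(0,0,y_3)\to(0,0,r),$$

or its image under exchange of the first two coordinates. With $B_\Pi$ the unit flux along it and $J$ as in (7), set $w_\Pi(f_x)=\langle J,B_\Pi\rangle$.

The mixed second difference of $B_\Pi$ in $y_2,y_3$ is the unit flux around the edge $[y_1,y_1+1]\times\{y_2+1\}\times\{y_3+1\}$. Up to sign, this is the curl of the basis function of that edge. If all readings vanish, $f_x^\alpha$ therefore has no coefficients in directions 1 and 2. Its coefficients form a finitely supported divergence-free flow, so $f^\alpha_x=0$.

In both cases, equivalence of norms in finite dimension gives

$$c|f_x'|^2\le\sum_\Pi w_\Pi(f_x)^2\le C|f_x'|^2.\tag{8}$$

Now let $\ell\ge r$ and $p=\lceil\ell/r\rceil$. Take a translate of a circuit from Lemma 2.1, with a probe assigned to each $x\in S$. Its *housing* $P$ is the union of the blocks $Q_x$ with $x$ within sup-distance 3 of the supporting box in that lemma. We require $P\subset\Omega$, and note that $\operatorname{diam}P\le C\ell$.

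Call $x\in S$ *active* if $j_{x^\uparrow}\nabla_{x^\uparrow}\phi\ne0$. Write $w_x$ for the reading of its probe, and put $w_x=0$ at inactive blocks. Rescale $\phi$ and $j$ so that $|\nabla\phi|=|j|=1$, and set

$$(g,g^*,\nu)=(j,\nabla\phi,\omega)\ \text{ in case }\beta,\qquad(g,g^*,\nu)=(\nabla\phi,j,1)\ \text{ in case }\alpha .$$

Before rescaling we had $|\nabla\phi|\,|j|\le Cp^2s$. Thus

$$\sum_{x\text{ active}}g_{x^\uparrow}g^*_{x^\uparrow}\ge c\,s/p.\tag{9}$$

We next define a field $u\in V$, a set of *soft* cells, and coarse values $\hat v_e$ for $v\in V$ and $e=(x,x+\mathbf e_i)$. Apart from the probes, this is the aggregation familiar from [13].

• *Case $\beta$.* Put $q=\phi(x)$ on the nodes $\mathcal N_x=rx+\{0,\dots,r-1\}^3$, except that $q=\phi(x+\mathbf e_3)$ on the probe of an active $x$. Let $u=\nabla q$. A cell is soft if $q$ is not constant on it. Take $\alpha\equiv\eta$, with $\beta=\omega$ on soft cells and $\beta=\omega\eta$ elsewhere. Let $\hat v_e$ be the circulation of $v$ along the segment from $rx$ to $r(x+\mathbf e_i)$, and set

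$$[v]_U^2=\|\operatorname{curl}v\|_U^2+\|v\|^2_{U\setminus\text{soft}} .$$

• *Case $\alpha$.* For each $e$ with $j_e\ne0$, send the flux $j_e$ along the straight row of cells from $rx$ to $r(x+\mathbf e_i)$. If $e=x^\uparrow$ with $x$ active, use the probe instead. The cells on these paths are soft. The resulting face field $B$ is divergence-free, so $B=\operatorname{curl}u$ with $u$ supported in $P$ and $\|u\|\le C\ell\|B\|$. Take $\beta\equiv\omega\eta$, with $\alpha=1$ on soft cells and $\alpha=\eta$ elsewhere. Let $\hat v_e$ be the flux of $\operatorname{curl}v$ from $Q_x$ into $Q_{x+\mathbf e_i}$, and set

$$[v]_U=\|\operatorname{curl}v\|_{U\setminus\text{soft}} .$$

Since $\omega\eta\ell^2\le1$, both constructions satisfy

$$\hat u=g^*,\qquad[u]_\Omega=0,\qquad\|u\|_a^2\le C\nu,\qquad[v]_U\le(\nu\eta)^{-1/2}\|v\|_{a,U}.\tag{10}$$

Circuits with disjoint housings can be installed simultaneously, by taking the union of their soft cells. Both (10) and the next lemma then hold for each circuit.

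**Lemma 2.2.** *For every block in $\overline\Omega$, every $f_x\in\mathcal F_x$ and every $v\in V$,*

$$|f'_x(v)-w_x(f_x)\,\hat v_{x^\uparrow}|\le C|f'_x|\,[v]_{Q_x^+}.\tag{11}$$

*For each circuit, the functional $\Gamma(v)=\sum_{x\text{ active}}g_{x^\uparrow}\hat v_{x^\uparrow}$ is locally $C(\nu\eta)^{-1/2}$-bounded, with weights supported in its housing.*

**Proof.**

• *The block estimate.* If $x$ is inactive, its core contains no soft cell. Then (11) is immediate, using (7) in case $\alpha$.

Let $x$ be active. There are finitely many possibilities for its probe and the soft cells in $Q_x^+$. It therefore suffices to show that the left side of (11) vanishes whenever $[v]_{Q_x^+}=0$. The spacing of $\mathcal S$ ensures that no neighbouring block is active.

In case $\beta$, such a $v$ is a gradient $\nabla\tilde q$ on $Q_x^+$, with $\tilde q$ constant on each cell that is not soft. Each of the sets $\mathcal N_x\setminus\Pi$ and $\Pi\cup\mathcal N_{x+\mathbf e_3}$ is the node set of a connected union of such cells. So $\tilde q$ is constant on each set, and the two constants differ by $\hat v_{x^\uparrow}$. Hence $v=\hat v_{x^\uparrow}\nabla1_\Pi$ on the core, as required.

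In case $\alpha$, flux can pass only between two soft cells. A cell of the probe, other than an end, shares a face with no soft cell except its two neighbours on the probe. The flux of $\operatorname{curl}v$ is therefore constant along the probe. It equals $\hat v_{x^\uparrow}$, because the top layer of $Q_x$ contains no other soft cell. Thus $\operatorname{curl}v=\hat v_{x^\uparrow}B_\Pi$ on the faces in the core, and (7) concludes the argument.

• *The local bound for $\Gamma$.* The active blocks are at distance greater than $\ell$ from the blocks with $x_1\ge4p$, in the coordinates of Lemma 2.1. A function $v\in V_i$ vanishes on at least one of these two families. If it vanishes on the first, then $\Gamma(v)=0$. Otherwise property 2 of Lemma 2.1 gives

$$\Gamma(v)=\sum_eg_e\hat v_e-\sum_{e:\,g_e^*=0}g_e\hat v_e .\tag{12}$$

If $e=(x,x+\mathbf e_i)$ and $g_e^*=0$, then $|\hat v_e|\le C[v]_{Q_x}$. In case $\beta$ this holds because the cells of $Q_x$ along the segment avoid all probe nodes, so none is soft. In case $\alpha$ it holds because the last layer of $Q_x$ in direction $i$ contains no soft cell. By (10) and $|g|=1$, the second sum in (12) has the required weights.

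In case $\alpha$ the first sum is zero, since $g$ is a gradient and $\hat v$ is divergence-free. In case $\beta$ it is bounded by $C\|v\|_P$ and vanishes on gradients, since $g$ is divergence-free. By (4) it equals $\int_P\mathcal J\cdot\operatorname{curl}v$ for some $\mathcal J$ with $\|\mathcal J\|_P\le C\ell\le C\omega^{-1/2}$. The weights $\eta^{-1/2}\|\mathcal J\|_K$ then suffice. None of the weights depends on $i$. ∎

### 2.3 Additive Schwarz with arbitrary enrichment

Let $\dim Y\le(1-\theta)n$. From now on constants depend only on $\theta$, and we assume $\ell\le cL$ and $1\le m\le c\ell^2$ with $c$ sufficiently small.

Let $\mathcal F$, $\mathcal F^\alpha$ and $\mathcal F^\beta$ be the direct sums of the corresponding spaces over the blocks in $\overline\Omega$. One block has $\dim\mathcal F_x=3(r-9)(r-8)^2$ and $\dim\mathcal F_x^\beta=(r-8)^3-1$. We can therefore fix $r=r(\theta)$ so that

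$$\dim\mathcal F\ge(1-\theta/2)n,\qquad\dim\mathcal F^\beta\ge\dim G-\theta n/2 .\tag{13}$$

• *Choice of the varying coefficient.* The elements of $\mathcal F$ that vanish on $Y$ form a space of dimension at least $\theta n/2$. Diagonalise the quadratic form $|f^\beta|^2-\omega|f^\alpha|^2$ on this space. It is nonnegative or nonpositive on some subspace $F$ of dimension at least $\theta n/4$. Choose case $\beta$ in the first event and case $\alpha$ in the second.

The case can sometimes be prescribed. If $\dim Y\le\dim G-\theta n$, then (13) lets us take $F\subset\mathcal F^\beta$. If $\dim(Y+G)\le(1-\theta)n$, we can take for $F$ the elements of $\mathcal F$ vanishing on $Y+G$, and these lie in $\mathcal F^\alpha$.

In either case $|f'|$ is a Euclidean norm on $F$. For $f\in F$, the remainder $f''=f-f'$ satisfies

$$|f''(v)|\le\sum_K\rho_K\|v\|_{a,K}\quad\text{for all }v\in V,\qquad\sum_K\rho_K^2\le\frac{C|f'|^2}{\nu\eta},\tag{14}$$

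wherever the soft cells are placed. In case $\beta$, use (7), $\alpha\equiv\eta$ and $|f^\alpha|^2\le|f^\beta|^2/\omega$. In case $\alpha$, use $\beta\equiv\omega\eta$ and $|f^\beta|^2\le\omega|f^\alpha|^2$.

• *Choice of the probes.* Represent all readings of all blocks as vectors in $F$, with the norm $|f'|$, and take these vectors as the columns of $X$. There are at most $Cn$ columns. By (8), $\|X\|_2^2\le C$ and $\|X\|_F^2\ge cn$. Restricted invertibility selects at least $cn$ columns whose Gram matrix is bounded below by $cI$.

Keep one selected column in each block that has any. We obtain a set $S_0$ of at least $cn$ blocks, each with a probe $\Pi_x$, and a linear map $\zeta\mapsto f\in F$ such that

$$w_{\Pi_x}(f_x)=\zeta_x\quad(x\in S_0),\qquad|f'|\le C|\zeta|.\tag{15}$$

After discarding at most seven eighths of $S_0$, we may assume that it lies in one class modulo $2\mathbb Z^3$.

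• *Choice of the circuits.* Let $1\le s\le p$, and partition that class into translates of $\mathcal S$. Translates whose housing is not contained in $\Omega$ account for at most $C\ell L^2$ points of $S_0$. This is at most half of $S_0$, since $\ell\le cL$.

There are at most $CL^3/(ps^2)$ other translates, each with $ps^2$ sites. Hence at least $cL^3/(ps^2)$ of them contain $\vartheta ps^2$ or more points of $S_0$, for some $\vartheta=\vartheta(\theta)>0$. Each housing meets a bounded number of others. A greedy selection leaves

$$n_c\ge c_1(L/\ell)^3(p/s)^2$$

such translates with disjoint housings, where $c_1\le1$ is independent of $s$.

Choose $s=\lfloor p\sqrt{c_1/(2m)}\rfloor$. The assumption $m\le c\ell^2$ ensures $s\ge1$, and

$$n_c>m(L/\ell)^3,\qquad s^2/p^2\ge c/m .\tag{16}$$

Apply Lemma 2.1 to the points of $S_0$ in each selected translate, and install the resulting circuits. The coefficients are now fixed. We attach an index $d$ to the objects belonging to circuit $d$.

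• *Failure of stable decomposition.* Let $W$ be any space with $\dim W\le m(L/\ell)^3$. For $t\in\mathbb R^{n_c}$, use (15) with $\zeta_x=t_d\,g^d_{x^\uparrow}$ at the active blocks of circuit $d$, and $\zeta_x=0$ elsewhere. The functional $f$ depends linearly on $t$. By (16), there is a unit vector $t$ for which $f$ vanishes on $W$, and hence on $Y+W$. For this $t$ we have $|f'|\le C$ and

$$f(v)=f''(v)+\sum_x\big(f_x'(v)-w_x(f_x)\hat v_{x^\uparrow}\big)+\sum_dt_d\,\Gamma^d(v).$$

The sets $Q_x^+$ have bounded overlap and the housings are disjoint. By (10), (14) and Lemma 2.2, $f$ is therefore locally $C(\nu\eta)^{-1/2}$-bounded.

Take $u=\sum_dt_du^d$. Then $\|u\|_a^2\le C\nu$ and $[u]_\Omega=0$. From (9)–(11),

$$f'(u)=\sum_dt_d^2\sum_{x\text{ active in }d}g^d_{x^\uparrow}g^{*d}_{x^\uparrow}\ge c\,s/p .$$

On the other hand, (3) and (14) give

$$f'(u)\le|f(u)|+|f''(u)|\le C\eta^{-1/2}\Big(\sqrt{k\,\sigma(Y+W)}+1\Big).$$

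Since $k\sigma\ge1$, these two estimates and (16) prove the main result.

**Theorem 2.3.** *For each $\theta\in(0,1)$ there is $c>0$ with the following property. Let Assumption 1.1 hold, with $\ell\le cL$ and $1\le m\le c\ell^2$, and let $Y\subset V$ satisfy $\dim Y\le(1-\theta)n$. Then there are admissible coefficients, one constant and the other two-valued, such that*

$$\kappa(Y+W)\ge\sigma(Y+W)\ge\frac{c\,\eta}{k\,m}\qquad\text{for every }W\subset V\text{ with }\dim W\le m(L/\ell)^3 .$$

*If $\dim Y\le\dim G-\theta n$, the varying coefficient can be taken to be $\beta$. If $\dim(Y+G)\le(1-\theta)n$, it can be taken to be $\alpha$.*

The coefficients depend on $Y$ and $m$ and vary on the scale of the mesh. With $m=1$ and $W=\{0\}$, the theorem shows that none of these a priori spaces improves on the factor $\eta$ given by comparison with constant coefficients.

### 2.4 GenEO, SORAS and inexact coarse solves

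The theory of [4] allows any subspace to serve as the near-kernel. Its additive Schwarz coarse space with threshold $\tau$ satisfies $\sigma(V_0)\le1+k_1\tau$, where $k_1$ is the overlap multiplicity used there [4, Section 2.2].

Its SORAS coarse space, with local matrices $B_i$ and thresholds $\tau,\gamma$, satisfies $\sigma(V_0)\le1+k_1\tau\gamma$. Indeed, [4, Section 3.2] writes $u$ modulo $V_0$ as $\sum_iR_i^TD_iU_i$, with $U_i$ in the $B_i$-orthogonal complement of the local near-kernel and $\sum_i(B_iU_i,U_i)\le k_1\tau\|u\|_a^2$. By [4, (23)], subtracting an element of $V_0\cap V_i$ from the $i$th term leaves energy at most $\gamma(B_iU_i,U_i)$. Theorem 2.3 now has the following consequence.

**Corollary 2.4.** *In Theorem 2.3, let $Y$ be the split space formed from any coefficient-independent near-kernel and partition of unity. Put $\tau'=\tau$ for additive Schwarz, and $\tau'=\tau\gamma$ for SORAS with any symmetric positive definite $B_i$. If also*

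$$m<\frac{c\,\eta}{k(1+k_1\tau')},$$

*then, for the coefficients of that theorem, the eigenproblems of [4] select more than $m(L/\ell)^3$ vectors in total.*

Inexact coarse solves do not remove the small eigenvalue of additive Schwarz. If $u\in V_0^{\perp_a}$, then $Z^TAu=0$, so the Rayleigh quotient at $u$ of the preconditioned operator in [4, Section 2.3] does not depend on the approximate coarse matrix. Its least eigenvalue is therefore at most $1/\sigma(V_0)$ whenever $\sigma(V_0)>1$.

## 3 Matching upper bounds

In this section the decomposition is *Cartesian*. The domain is partitioned into $N\ge8$ cubes of integer side $H$. Each is enlarged by $\delta$ layers of cells, $1\le\delta\le H/4$, to give $\Omega_i$, and $V_i$ consists of all functions of $V$ supported there. Assumption 1.1 is in force with $\ell=H+2\delta$ and $k=8$.

For a nodal function $\chi$, let $\bar\chi$ act on an edge circulation by multiplication with the mean of $\chi$ at the two endpoints. With products of nodal functions taken nodewise and $0\le\chi\le1$,

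$$\nabla(\chi q)=\bar\chi\nabla q+\bar q\nabla\chi,\qquad\|\operatorname{curl}(\bar\chi v)\|_K\le C\big(\|\operatorname{curl}v\|_K+\|\nabla\chi\|_\infty\|v\|_K\big).\tag{17}$$

As usual in Schwarz theory for Maxwell's equations [16], we subtract a gradient before cutting off.

### 3.1 The split near-kernel

Take $D_i=\bar\chi_i$, where $(\chi_i)$ is the tensor-product partition of unity with linear ramps across the overlaps. By (17), each element of $V_G$ is a gradient plus a function carried by the edges in the overlaps.

Given $u\in V$, choose $q_i$ by (4) on $\Omega_i$, vanishing on the faces in $\partial\Omega$, and put $u_i=\bar\chi_i(u-\nabla q_i)\in V_i$. Then $u-\sum_iu_i\in V_G$, and

$$\|u_i\|_a^2\le C\big((H/\delta)^2\max\alpha+H^2\max\beta\big)\|\operatorname{curl}u\|_{\Omega_i}^2 .$$

Since $H^2\max\beta\le1$, summation gives the following.

**Proposition 3.1.** *For Cartesian decompositions with this partition of unity, and all admissible coefficients,*

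$$\dim V_G\le\dim G+C\frac{\delta}{H}\,n,\qquad\kappa(V_G)\le C\Big(\frac H\delta\Big)^2\frac{\max\alpha}{\min\alpha}.$$

For a small fixed ratio $\delta/H$, the split near-kernel thus has dimension at most $\dim G+\theta n$ and is robust in $\beta$. Under the hypotheses of Theorem 2.3, every a priori space of dimension at most $\dim G-\theta n$ loses the full contrast of $\beta$. In this sense the large a priori space of [4] is necessary.

### 3.2 Additive Schwarz with optimal enrichment

Divide one of the nonoverlapping cubes by a tensor grid into *macro-cells* with integer sides in $[\lambda,2\lambda]$. A *layer* is the region between two nested boxes of this grid, three macro-cells thick on every side. On such a region, a *cut-off* of an edge function $u$ is an edge function with the tangential trace of $u$ on the inner boundary and zero tangential trace on the outer boundary.

**Lemma 3.2.** *Let $\Sigma$ be a shell made of $J$ consecutive layers. Every edge function $u$ on $\Sigma$ in a subspace of codimension at most $C(H/\lambda)^2$ has a cut-off $v$ with*

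$$\|v\|^2_{a,\Sigma}\le C(1+\eta/J^2)\|u\|_{a,\Sigma}^2 .$$

The first step patches local potentials, as in [12]. The second adapts the determinant method used by Li and Wang [10] to count harmonic functions.

**Proof.**

• *One layer.* The layer consists of an inner, a middle and an outer sheet of macro-cells. For each macro-vertex $\iota$ of the middle sheet, consider the box of eight macro-cells around it. On this box let $\nabla q_\iota$ be the $L^2$ projection of $u$ onto discrete gradients, with $q_\iota$ of mean zero. Require in addition that $q_\iota$ have mean zero on each of the eight macro-cells. In total these are at most $m_0=C(H/\lambda)^2$ linear conditions on $u$.

On the middle sheet put $q=\sum_\iota\varphi_\iota q_\iota$, where the $\varphi_\iota$ are the trilinear macro-hat functions. Let $E$ be a macro-cell of this sheet and $E^+$ its union with its neighbours. The differences $q_\iota-q_{\iota'}$ belonging to vertices of $E$ have mean zero on $E$. By (4), their gradients have norm at most $C\lambda\|\operatorname{curl}u\|_{E^+}$. The scalar Poincaré inequality yields

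$$\|q\|_E\le C\lambda\|u\|_{E^+},\qquad\|u-\nabla q\|_E\le C\lambda\|\operatorname{curl}u\|_{E^+}.$$

Let $\chi$ be macro-trilinear, equal to one on the inner sheet and zero on the outer sheet. Then $v=\bar\chi u+\bar q\nabla\chi$ is a cut-off. On the middle sheet it also equals $\bar\chi(u-\nabla q)+\nabla(\chi q)$. The first expression gives $\|v\|\le C\|u\|$, and the second gives $\|\operatorname{curl}v\|\le C\|\operatorname{curl}u\|$. Thus $\|v\|_a^2\le\Lambda\|u\|_a^2$ on the layer, with $\Lambda=C\eta>1$.

• *Several layers.* Number the layers $\Sigma_1,\dots,\Sigma_J$ outwards. In suitable Euclidean coordinates for the inner trace $x$ and the outer trace $y$, the minimum energy on $\Sigma$ with these traces is

$$|x|^2+|y|^2-2\langle Tx,y\rangle$$

for some matrix $T$. Put $\epsilon=\min\{1/2,J/(6\sqrt\Lambda)\}$. Let $\mathcal X$ be the span of the eigenvectors of $T^TT$ with eigenvalue at least $1-\epsilon^2$, and let $d=\dim\mathcal X$.

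If the inner trace $x$ of $u$ is orthogonal to $\mathcal X$, then $\|u\|_{a,\Sigma}^2\ge|x|^2-|Tx|^2\ge\epsilon^2|x|^2$. There is a cut-off of energy $|x|^2$, so it remains to show that $d\le2m_0$.

For $x\in\mathcal X$, let $u$ minimise $\|u\|_{a,\Sigma}^2+\epsilon|y|^2$ among functions with inner trace $x$. Then $y=Tx/(1+\epsilon)$. Define quadratic forms on $\mathcal X$ by

$$\mathcal E_t(x)=\sum_{t'>t}\|u\|_{a,\Sigma_{t'}}^2+\epsilon|y|^2,\qquad0\le t\le J .$$

They are nonincreasing in $t$, and

$$\mathcal E_0(x)=|x|^2-\frac{|Tx|^2}{1+\epsilon}\le\epsilon|x|^2,\qquad\mathcal E_J(x)\ge\epsilon\,\frac{1-\epsilon}{1+\epsilon}|x|^2\ge e^{-3\epsilon}\mathcal E_0(x).$$

For $x$ in a subspace of codimension at most $m_0$, the first step gives a cut-off $v$ of $u$ on $\Sigma_t$. Test the minimisation with the function equal to $0$ on earlier layers, $u-v$ on $\Sigma_t$, and $u$ on later layers. This gives

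$$\mathcal E_{t-1}(x)=a_{\Sigma_t}(u,v)\le\sqrt\Lambda\,\big(\mathcal E_{t-1}(x)-\mathcal E_t(x)\big).$$

By the min–max principle, at least $d-m_0$ eigenvalues of $\mathcal E_t$ relative to $\mathcal E_{t-1}$ are at most $1-\Lambda^{-1/2}$. The others are at most one. Multiplying over $t$, we obtain

$$e^{-3\epsilon d}\le\frac{\det\mathcal E_J}{\det\mathcal E_0}\le e^{-J(d-m_0)/\sqrt\Lambda}.$$

Hence $d-m_0\le d/2$. ∎

Now fix $\theta\in(0,1)$ and let $1\le m\le cH^2$, with $c=c(\theta)$ small. In each nonoverlapping cube take the boundary shell of width $\Delta=\lfloor c_2(1-\theta)H\rfloor$, and let $I_i$ be the closed inner cube. Let $Y_1$ consist of the functions that vanish on every $I_i$. For a small absolute constant $c_2$, we have $\dim Y_1\le(1-\theta)n/2$.

For $1\le J\le\Delta/3$, choose the macro-grid with $\lambda=\lfloor\Delta/(3J)\rfloor$ so that the shell consists of $J$ layers. Lemma 3.2 imposes at most $C_2J^2$ conditions, where $C_2=C_2(\theta)$. Among all edge functions on the closed cube, take the energy-orthogonal complement of the subspace satisfying these conditions. Keep the values of its elements on $I_i$ and set all other values to zero. The sum $W$ of these locally computed spaces has dimension at most $C_2J^2N$.

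Given $u\in V$, project its restriction to each cube orthogonally onto the constrained subspace. Cut off this projection in the shell and extend it by zero to obtain $u_i\in V_i$. Then $u-\sum_iu_i\in Y_1+W$, and so

$$\sigma(Y_1+W)\le C(1+\eta/J^2).\tag{18}$$

Let $W^0$ be the space produced in this way for $\alpha\equiv1$, $\beta\equiv\omega$ and $J=1$, with contrast one, and put $Y=Y_1+W^0$. This is an a priori space. Since $H^2\ge1/c$, its dimension is at most $(1-\theta)n$.

If $m<C_2$, take $W=\{0\}$. Comparison with constant coefficients gives $\sigma(Y)\le C\eta$. If $m\ge C_2$, use (18) with $J=\lfloor\sqrt{m/C_2}\rfloor$. In both cases $\dim W\le mN$, and (2) gives $\kappa(Y+W)\le C(1+\eta/m)$.

For the reverse inequality, note that $N\le4(L/\ell)^3$, apply Theorem 2.3 with $4m$ in place of $m$, and use $\kappa\ge1$. This completes the proof of (1).

**Theorem 3.3.** *For each $\theta\in(0,1)$ there are $c,C>0$ such that, for every Cartesian decomposition satisfying Assumption 1.1 with $N\ge C$, and every $1\le m\le cH^2$,*

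$$c\Big(1+\frac\eta m\Big)\le\inf_{\dim Y\le(1-\theta)n}\ \sup_{\alpha,\beta\text{ admissible}}\ \inf_{\dim W\le mN}\kappa(Y+W)\le C\Big(1+\frac\eta m\Big).$$
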